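# Equidistribution of the Second-order Newton Method on an Anosov Manifold of Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi:\mathbb R^d\to\mathbb R$ be a smooth function with a compact connected manifold $M$ of local minima, of positive dimension, along which the Hessian is nondegenerate in the normal directions. We consider the system $\ddot x+\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ and its discrete counterpart, Nesterov's method with momentum one and a small enough fixed step. Almost every trajectory attracted by $M$ has no limit: it follows the geodesics of $M$ at a speed of order $t^{-1/2}$. Our main theorem concerns the case where the geodesic flow of $M$ is Anosov, for instance when $M$ is negatively curved. Almost every such trajectory is then equidistributed for the Riemannian volume of $M$, whatever $\Phi$ may be. Moreover, if the initial position and velocity have a joint density carried by the basin of $M$, the minimum selected under an added viscous friction becomes uniformly distributed as this friction vanishes. For orientable surfaces, the Anosov property is also necessary if the equidistribution of positions and directions is to persist under small changes of the metric.

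**Keywords:** Hessian-driven damping, Nesterov's method, non-isolated minima, geodesic flow, Anosov flow, equidistribution.

**AMS classification:** 34D05, 37D20, 37N40, 65K10.

## 1 Introduction

When the minima of a function $\Phi$ are not isolated, as happens for an underdetermined system of equations, one wants to know which of them a minimization process reaches, and whether it can visit more than one. Attouch and Redont [5] introduced the second-order Newton equation

$$\ddot x(t)+\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0\tag{1}$$

partly in the hope that inertia would make its trajectories explore. They found the energy identity

$$\frac{d}{dt}\Big(\frac12|\dot x+\nabla\Phi(x)|^2+\Phi(x)\Big)=-|\nabla\Phi(x)|^2,\tag{2}$$

and obtained convergence results for Morse functions and for convex functions with a single minimum. Both cases exclude a continuum of minima.

Later work has mostly added a viscous friction $\alpha>0$:

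$$\ddot x(t)+\alpha\dot x(t)+\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0.\tag{3}$$

Bounded trajectories then converge if $\Phi$ is analytic on $\mathbb R^d$ (Alvarez-Attouch-Bolte-Redont [1]); rates are given by Apidopoulos-Mavrogeorgou-Tsironis [3]. The Hessian term is also known to model Nesterov's method [18], see Attouch-Chbani-Fadili-Riahi [4] and Shi-Du-Jordan-Su [24]. With a step $h>0$ and a momentum $\beta=e^{-\alpha}$, this method reads

$$y_{k+1}=x_k-h\nabla\Phi(x_k),\qquad x_{k+1}=y_{k+1}+\beta(y_{k+1}-y_k).\tag{4}$$

For $\beta=1$ it is a finite difference version of (1), written for $h\Phi$:

$$x_{k+1}-2x_k+x_{k-1}+h\big(\nabla\Phi(x_k)-\nabla\Phi(x_{k-1})\big)+h\nabla\Phi(x_k)=0 .$$

We return to $\alpha=0$, near a compact manifold $M$ of minima which is nondegenerate in the normal directions. The Hessian damps the normal motion and vanishes on the tangent directions. The gradient has only to balance the centrifugal force, which is of order $|\dot x|^2$. By (2), energy is then lost at the rate $|\dot x|^4$, too slowly to stop the motion. Section 2 turns this into a theorem: almost every trajectory attracted by $M$ keeps following its geodesics.

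Section 3 contains the main result, for the equation and for the algorithm. If the geodesic flow of $M$ is Anosov, almost every trajectory attracted by $M$ is equidistributed on the whole of $M$. Furthermore, for a random initial state with a density in the basin of $M$, the minimum returned by (3) or (4) is asymptotically uniform on $M$ as $\alpha\to0$. Thus a deterministic gradient method with a fixed step samples the minima, without noise or projection, and the limit law depends neither on $\Phi$ nor on the step. We know of no earlier theorem of this kind for a minimization dynamics.

In Section 4 we show that, for orientable surfaces, the Anosov hypothesis is exactly what robust equidistribution requires. We also show that on any $M$, starting close enough, occasional random velocities restore convergence in law to the uniform measure.

## 2 Motion along the Minima

Throughout the paper we assume:

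$$(\mathcal H)\ \begin{cases}\Phi\text{ is of class }C^\infty\text{ on }\mathbb R^d,\\ M\text{ is a compact connected smooth submanifold without boundary, of dimension }m\ge1,\\ \nabla\Phi=0\text{ on }M,\\ H_q=\nabla^2\Phi(q)\text{ is positive definite on the normal space }N_q,\text{ for every }q\in M.\end{cases}$$

This is the usual nondegeneracy condition for non-isolated minima; see [21] for its equivalence with the Polyak-Łojasiewicz inequality. For the algorithm we also require that $M$ lie in the open set $U=\{x: h\nabla^2\Phi(x)<I\}$. If $\nabla\Phi$ is $L$-Lipschitz and $hL<1$, then $U=\mathbb R^d$.

Let $P_q$ be the orthogonal projection on $T_qM$, and $B_q$ the second fundamental form of $M$. The points of the unit tangent bundle $SM\subset\mathbb R^d\times\mathbb R^d$ are written $z=(q,e)$. We set

$$X(z)=(e,B_q(e,e)),\qquad \kappa(z)=|B_q(e,e)|^2 .$$

The field $X$ generates the geodesic flow $g^s$. This flow preserves the Liouville probability $\mathfrak m$, whose projection on $M$ is the normalized volume $\mathrm{vol}$.

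With $p=\dot x+\nabla\Phi(x)$, equation (3) becomes

$$\dot x=p-\nabla\Phi(x),\qquad \dot p=-\alpha p-(1-\alpha)\nabla\Phi(x).$$

With $p=x-y$, one step of (4) becomes

$$p'=\beta\,(p-h\nabla\Phi(x)),\qquad x'=x-h\nabla\Phi(x)+p'.$$

We treat both systems together. The *state* is $(x,p)$, and $T_\alpha$ denotes either the time-one map of the equation or one step of the algorithm. A prime marks the image under $T_\alpha$. For the algorithm, $x(t)$ is the polygonal line with $x(k)=x_k$, and $\dot x$ is its right derivative.

The *basin* $\mathcal B$ is the set of states whose trajectory for $\alpha=0$ exists for all $t\ge0$ and satisfies $\mathrm{dist}(x,M)+|p|\to0$. For the algorithm, we ask in addition that all iterates lie in $U$. Since $\det DT_0=\det(I-h\nabla^2\Phi(x))$ in that case, $T_0$ is a local diffeomorphism at every point of $\mathcal B$ for both systems.

**Theorem 2.1** *Assume $(\mathcal H)$ and let $\alpha=0$. Then:*

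(i) *$\mathcal B$ is an open neighbourhood of $M\times\{0\}$.*

(ii) *The states of $\mathcal B$ whose trajectory converges form a set $\mathcal Z$ of Lebesgue measure zero.*

(iii) *Along every trajectory issued from $\mathcal B\setminus\mathcal Z$:*
- *$c\le\sqrt t\,|\dot x(t)|\le C$ and $\mathrm{dist}(x(t),M)\le C/t$ for large $t$, with constants $c,C>0$,*
- *there are unit speed geodesics $\gamma_t$ of $M$ such that, for every $\ell>0$,*
$$\lim_{t\to\infty}\ \sup_{0\le s\le\ell}\big|x\big(t+s/|\dot x(t)|\big)-\gamma_t(s)\big|=0 .$$

The proof rests on two lemmas, in which we allow a small $\alpha\ge0$ for later use.

### 2.1 A normal form

Near $M\times\{0\}$ write $x=q+n$ and $p=v+w$, with $q\in M$, $v\in T_qM$ and $n,w\in N_q$. The linearization of $T_\alpha$ at $(q,0)$ does not couple the tangent and normal variables. For $\alpha=0$ it acts on $(n,w)$ by

$$A_q=\exp\begin{pmatrix}-H_q&I\\-H_q&0\end{pmatrix}\qquad\text{or}\qquad A_q=\begin{pmatrix}I-2hH_q&I\\-hH_q&I\end{pmatrix}.$$

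Both have spectral radius less than one. Indeed, an eigenvalue $\theta>0$ of $H_q$ gives, in the first case, a generator with trace $-\theta$ and determinant $\theta$. In the second case it gives two eigenvalues of modulus $\sqrt{1-h\theta}$.

Put $Q_q=\sum_{j\ge0}(A_q^*)^jA_q^j$ and

$$\nu=Q_q^{1/2}(n,w),\qquad L_q=Q_q^{1/2}A_qQ_q^{-1/2}\,\Pi_q,\qquad \rho=|v|+|\nu|,$$

where $\Pi_q$ is the orthogonal projection of $\mathbb R^{2d}$ on $N_q\times N_q$. Since $A_q^*Q_qA_q=Q_q-I$, there is $\lambda<1$ with $\|L_q\|\le\lambda$ for all $q$. We fix $\lambda_1\in\,]\lambda,1[$. In these variables,

$$\begin{aligned}q'&=q+(1+O(\alpha))\,v+O(\rho^2),\\ v'&=\beta P_{q'}v+O(\rho|\nu|+\rho^3),\\ \nu'&=L_q\nu+O(\alpha|\nu|+\rho^2).\end{aligned}\tag{5}$$

The first and third lines are Taylor's formula. For the second, note that $v'=P_{q'}p'$, and that $p'-\beta v$ is the sum of $\beta w$ and of a bounded multiple, or a weighted integral, of gradients met during the step. We have $P_{q'}w=O(\rho|\nu|)$. Each of those gradients has the form $H_{\tilde q}\tilde n+O(|\tilde n|^2)$, with $\tilde q-q'=O(\rho)$ and $\tilde n=O(|\nu|+\rho^2)$. As $H_{\tilde q}\tilde n\in N_{\tilde q}$, its projection on $T_{q'}M$ is $O(\rho|\nu|+\rho^3)$.

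**Lemma 2.1** *There is a smooth map $\xi_0$ on $SM$, with $\xi_0(z)\in N_q\times N_q$, having the following property. For $z=(q,e)\in SM$, $r>0$ and $\xi\in\mathbb R^{2d}$, let $\Theta(z,r,\xi)$ be the state given by*

$$v=re,\qquad \nu=r^2\big(\xi_0(z)+\Pi_q\xi\big).$$

*Then, for bounded $\xi$ and small $r,\alpha$, we have $T_\alpha\Theta(z,r,\xi)=\Theta(z',r',\xi')$ with*

$$\begin{aligned}z'&=z+r\big(X(z)+O(r+\alpha)\big),\\ r'&=\beta r\Big(1-r^2\big(\kappa(z)+O(r+\alpha+|\xi|)\big)\Big),\\ \xi'&=L_q\xi+O(r+\alpha).\end{aligned}\tag{6}$$

*The remainders are smooth in $(z,r,\xi,\alpha)$, up to and including $r=0$ and $\alpha=0$.*

**Proof.** Substitute $v=re$ and $\nu=r^2\zeta$ in (5). A smooth function which is $O(r^j)$ is $r^j$ times a smooth function. Hence $v'=\beta r\tilde e$, where $\tilde e$ is smooth and

$$\tilde e=P_{q'}e+O(r^2)=e+rB_q(e,e)+O(r^2),\qquad |\tilde e|=1+O(r^2).$$

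Setting $e'=\tilde e/|\tilde e|$ and $r'=\beta r|\tilde e|$ gives the first line of (6), together with $r'=\beta r(1-r^2\tilde\kappa)$ for some smooth $\tilde\kappa$.

Likewise $\nu'/r'^2$ is smooth and equals $L_q\zeta+b(z)+O(r+\alpha)$, for some smooth $b(z)\in N_q\times N_q$. Take $\xi_0=(I-L_q)^{-1}b$ and $\xi'=\nu'/r'^2-\xi_0(z')$. This gives the third line.

It remains to prove that $\tilde\kappa=\kappa$ when $r,\alpha,\xi$ vanish. Take $\alpha=0$, $\xi=0$, and write $\mathsf B=B_q(e,e)$. Then $n$ and $w$ are $O(r^2)$, and they change by $O(r^3)$ in one step. Therefore

$$r'^2-r^2=|p'|^2-|p|^2+O(r^5),\qquad \Phi(x')-\Phi(x)=O(r^5).$$

*The equation.* Differentiating the decompositions of $x$ and $p$ gives, on $[0,1]$,

$$\dot n=w-H_qn+O(r^3),\qquad \dot w=-H_qn-r^2\mathsf B+O(r^3).$$

The time-one map of the affine system obtained by dropping the remainders has only one fixed point, the equilibrium $H_qn=w=-r^2\mathsf B$. By construction this is the point $\xi=0$. So $\nabla\Phi(x(t))=-r^2\mathsf B+O(r^3)$ on $[0,1]$, and (2) yields $|p'|^2-|p|^2=-2\kappa r^4+O(r^5)$.

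*The algorithm.* Let $\phi=h\nabla\Phi(x)$. Its tangent part is $O(r^4)$, and

$$\phi=p-p'=v-v'+O(r^3)=-r^2\mathsf B+O(r^3).$$

The normal part at $q$ of $x'-x=q'-q+O(r^3)$ is $\frac12r^2\mathsf B+O(r^3)$. Since $x'-x=p-2\phi$, we get $w=-\frac32r^2\mathsf B+O(r^3)$. Hence

$$|p'|^2-|p|^2=-2\langle\phi,p\rangle+|\phi|^2=-2\kappa r^4+O(r^5).$$

In both cases $r'=r-\kappa r^3+O(r^4)$. $\triangle$

### 2.2 The decay of the speed

Set $\sigma_k=\sum_{j=1}^k\beta^{-2j}$, so that $\sigma_k=k$ when $\alpha=0$.

**Lemma 2.2** *There are $r_*,c_*,C_*>0$ such that, if $0\le\alpha\le r_*$, $0<r_0\le r_*$ and initially $|\xi|\le1$, then the iterates of (6) are all defined, keep $|\xi|\le1$, and satisfy*

$$c_*\big(\beta^{-2k}r_0^{-2}+\sigma_k\big)\le r_k^{-2}\le C_*\big(\beta^{-2k}r_0^{-2}+\sigma_k\big).$$

**Proof.** Fix $\ell>\mathrm{diam}\,M$. A geodesic of length $\ell$ is not a straight segment, so $\kappa$ does not vanish identically along it. By compactness there is $c_0>0$ with

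$$\int_0^\ell\kappa(g^sz)\,ds\ge c_0\ell\quad\text{for all }z\in SM.$$

Here $o(\cdot)$ refers to $r_*\to0$. As long as $r_k\le2r_0$, the ball $|\xi|\le1$ is preserved, and after $k$ steps $|\xi|\le\lambda^k+o(1)$. Hence $R_k=\beta^{2k}r_k^{-2}$ satisfies

$$R_{k+1}-R_k=2\beta^{2k}\big(\kappa(z_k)+O(\lambda^k)+o(1)\big).\tag{7}$$

Put $N=\lceil\ell/r_0\rceil$ if $r_0\ge\alpha^{2/3}$, and $N=\infty$ otherwise. In both cases $\sum_{k<N}\beta^{2k}=o(R_0)$. By induction, $R_k=R_0(1+o(1))$ and $r_k\le2r_0$ throughout this stretch of $N$ steps.

Suppose $N$ finite. Then $N\alpha=o(1)$, so $r_k=r_0(1+o(1))$ on the stretch. The first line of (6) is a consistent Euler scheme for $X$, and gives $z_k=g^{kr_0}z_0+o(1)$. Summing (7), we obtain

$$R_N-R_0\ge c_0\sum_{k<N}\beta^{2k}.$$

In particular $r_N\le r_0$, and a new stretch can begin at time $N$.

Putting the stretches end to end gives $R_k\ge c_*(R_0+\sum_{j<k}\beta^{2j})$ for all $k$. The reverse inequality, with $C_*$, holds because the bracket in (7) is bounded. Multiply both by $\beta^{-2k}$ to conclude. $\triangle$

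**Proof of Theorem 2.1.** i) Let $\rho_*$ be small. Call $Z$ the set of states with $\rho\le\rho_*$ such that $|v_k|\le|\nu_k|$ for all $k$. While this inequality holds, (5) gives $|\nu_{k+1}|\le\lambda_1|\nu_k|$. So on $Z$ we have $\rho_k\le2\rho_*\lambda_1^k$, and the trajectory converges to a point of $M$.

Any other state with $\rho\le\rho_*$ reaches a state where $|\nu|<|v|=\bar r\le2\rho_*$. From there on, as long as $r=|v|$ is small, (5) shows that $|\nu|<r$ persists and that

$$r'=r(1+O(r)),\qquad |\nu'|/r'^2\le\lambda_1|\nu|/r^2+C .$$

After $O(\log(1/\bar r))$ steps, $|\nu|/r^2$ is below a fixed constant and $r\le2\bar r$. After a bounded number of further steps, (6) gives $|\xi|\le1$ and $r\le r_*$, so Lemma 2.2 applies. Thus $\mathcal B$ contains $\{\rho<\rho_*\}$, and it is open by continuous dependence on the initial state.

iii) Consider a trajectory of $\mathcal B$ which never meets $Z$ at an integer time. By the above, Lemma 2.2 applies from some time on. So $r_k$ is of order $k^{-1/2}$, and $\xi$ tends to $0$ by (6). For $k\le t<k+1$,

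$$x(t)=q_k+O(r_k),\qquad \dot x(t)=r_ke_k+O(r_k^2),\qquad \mathrm{dist}(x(t),M)=O(r_k^2).\tag{8}$$

The Euler approximation used in Lemma 2.2 is valid for any fixed length $\ell$. It proves the second assertion, with $\gamma_t$ the geodesic issued from $z_k$. Such a trajectory has no limit. Hence $\mathcal Z=\mathcal B\cap\bigcup_kT_0^{-k}Z$, and (iii) is proved.

ii) Since $T_0$ is a local diffeomorphism, it suffices to show that the closed set $Z$ is negligible. The remainder $T_0(q,v,\nu)-(q+v,v,L_q\nu)$ is smooth and $O(\rho^2)$, so it is $C\bar\rho$-Lipschitz on $\{\rho\le\bar\rho\}$.

Take two points of $Z$ with the same $q$ and $\nu$, and let $(\delta q_k,\delta v_k,\delta\nu_k)$ be the difference of their orbits. Choose $a>0$ with $(1+2a)\lambda_1<1$, and set $D_k=a|\delta q_k|+|\delta v_k|+|\delta\nu_k|$. If $\rho_*$ is small, $D_{k+1}\le(1+2a)D_k$. Since $D_0=|\delta v_0|$,

$$\sum_k|\delta v_{k+1}-\delta v_k|\le\frac{C\rho_*}{a}\sum_k\lambda_1^k(1+2a)^k\,|\delta v_0|\le\frac12|\delta v_0| .$$

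But $\delta v_k\to0$, so $\delta v_0=0$. For each $(q,\nu)$ there is therefore at most one $v$ with $(q,v,\nu)\in Z$, and Fubini's theorem concludes. $\triangle$

## 3 Equidistribution of the Trajectories

We call a trajectory *equidistributed* if, for every bounded continuous $f$ on $\mathbb R^d\times\mathbb R^d$,

$$\lim_{t\to\infty}\frac1t\int_0^tf\Big(x(s),\frac{\dot x(s)}{|\dot x(s)|}\Big)ds=\int_{SM}f\,d\mathfrak m ,$$

with the convention $0/|0|=0$. Such a trajectory has all of $M$ as its limit set.

The geodesic flow is *Anosov* if $m\ge2$ and the tangent bundle of $SM$ has a continuous invariant splitting $E^u\oplus\mathbb RX\oplus E^s$, with $E^u$ exponentially expanded and $E^s$ exponentially contracted. This holds when the sectional curvatures are negative, and it is a $C^2$-open condition on the metric. We use the following classical properties of such flows (Anosov [2]).

- The flow is mixing for $\mathfrak m$.
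- $E^u$ is uniquely integrable. Its leaves, the *unstable leaves*, are smooth and complete, with uniformly bounded second fundamental form. The local conditional measures of $\mathfrak m$ on them are equivalent to their volume.
- The holonomy along the *weak stable leaves*, tangent to $\mathbb RX\oplus E^s$, between two transverse discs is absolutely continuous. Its Jacobian tends to $1$ as the discs become $C^1$-close.

**Theorem 3.1** *Assume $(\mathcal H)$, and assume that the geodesic flow of $M$ is Anosov. The following holds for the equation (3) and for the algorithm (4).*

(i) *Let $\alpha=0$. For almost every initial state in $\mathcal B$, the trajectory is equidistributed, and*

$$\lim_{t\to\infty}t\,|\dot x(t)|^2=\frac1{2\bar\kappa},\qquad \bar\kappa=\frac1{m(m+2)}\int_M\big(|\mathrm{tr}\,B_q|^2+2|B_q|^2\big)\,d\mathrm{vol}(q),$$

*where $|B_q|$ is the Hilbert-Schmidt norm.*

(ii) *Let $\alpha=0$, and let the initial state $(x,p)$ be random, with a density carried by $\mathcal B$. Then $(x(t),\dot x(t)/|\dot x(t)|)$ converges in law to $\mathfrak m$ as $t\to\infty$.*

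(iii) *Take the same random initial state and $\alpha>0$. With a probability tending to one as $\alpha\to0$, the trajectory converges to a point $x_\infty^\alpha\in M$. The law of $x^\alpha_\infty$ converges weakly to $\mathrm{vol}$ as $\alpha\to0$.*

Theorem 2.1 does not imply this, since it compares trajectories and geodesics over bounded lengths only, and many geodesics are not equidistributed. We shall instead follow whole unstable leaves under the dissipative dynamics. The use of regular densities on such leaves comes from Pesin-Sinai [19] and Dolgopyat [8]. The thickening argument in Lemma 3.3 is that of Margulis [17].

### 3.1 The slow time

For $k\ge1$ set

$$\varepsilon_k=\sigma_k^{-1/2}\le k^{-1/2},\qquad \tau_k=\sum_{1\le j<k}\varepsilon_j,\qquad u_k=r_k/\varepsilon_k .$$

Note that $\tau_k\to\infty$ when $k\to\infty$ and $\alpha\to0$, in any joint manner. For a large integer $k_0$, let

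$$\Omega_{k_0}=\big\{(z,r,\xi):\ \tfrac12c_*k_0\le r^{-2}\le2C_*k_0,\ |\xi|\le1\big\}.$$

We consider orbits of (6) which lie in $\Omega_{k_0}$ at time $k_0$, with $0\le\alpha\le1/k_0$. We have $k_0\le\sigma_{k_0}\le e^2k_0$ and $\sigma_k=\beta^{-2(k-k_0)}\sigma_{k_0}+\sigma_{k-k_0}$. By Lemma 2.2, the triple $(z,u,\xi)$ therefore remains in

$$\mathcal P=SM\times[u_-,u_+]\times\{|\xi|\le1\},$$

where $0<u_-<u_+$ do not depend on $k_0$ or $\alpha$. Let $G_{k,k'}$ be the map sending this triple at time $k$ to its value at time $k'$, and put

$$\Gamma_s(z,u,\xi)=(g^{us}z,\,u,\,0).$$

**Lemma 3.1** *As $k\to\infty$ and $\alpha\to0$, the distance in $C^2(\mathcal P)$ between $G_{k,k'}$ and $\Gamma_s$, where $s=\tau_{k'}-\tau_k$, tends to $0$, uniformly for $s$ in a compact subset of $]0,\infty[$.*

**Proof.** We have $\varepsilon_{k+1}=\beta\varepsilon_k(1+\varepsilon_k^2)^{-1/2}$. With $Y=(z,u)$, system (6) thus takes the form

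$$Y'=Y+\varepsilon_kF(Y,\xi,\varepsilon_k,\alpha),\qquad \xi'=L_q\xi+\tilde F(Y,\xi,\varepsilon_k,\alpha),$$

where $F,\tilde F$ are smooth, $F(Y,\xi,0,0)=(uX(z),0)$ and $\tilde F(Y,\xi,0,0)=0$. The first equation is an Euler scheme run for the time $s$. The second is a contraction, iterated $k'-k\ge s/\varepsilon_k$ times. This gives uniform convergence on a neighbourhood of $\mathcal P$.

Let $D^j$ denote derivatives of order $j$ with respect to the starting point, for $j=1,2,3$. If those of lower order are bounded, the chain rule gives

$$|D^jY'|\le|D^jY|+C\varepsilon_k\big(1+|D^jY|+|D^j\xi|\big),\qquad |D^j\xi'|\le\lambda_1|D^j\xi|+C\big(1+|D^jY|\big).$$

The second inequality bounds $|D^j\xi|$ by $C(1+\max|D^jY|)$, the maximum being over the past steps. Gronwall's lemma then applies to the first, since the $\varepsilon$'s sum to $s$. So the maps $G_{k,k'}$ are bounded in $C^3$, and Ascoli's theorem gives convergence in $C^2$. $\triangle$

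### 3.2 Images of the unstable leaves

Give $\mathcal P$ the product metric. Its tangent space splits as $E^u\oplus E^c$, where $E^c$ is spanned by $X$, $E^s$ and the directions of $u$ and $\xi$. The *slope* of an $(m-1)$-plane is the supremum of $|a^c|/|a^u|$ over its nonzero vectors $a=a^u+a^c$.

Fix an unstable leaf $W$, and $r,\xi$ such that $W\times\{r\}\times\{\xi\}\subset\Omega_{k_0}$. Start from these points at time $k_0$. Let $\iota_k:W\to\mathcal P$ give their position at time $k$, and let $d_k$ be the metric induced on $W$ by $\iota_k$. We call a finite measure on $W$ *$\Lambda$-regular at time $k$* if it has a positive density for the volume of $d_k$, whose logarithm is $\Lambda$-Lipschitz for $d_k$.

**Lemma 3.2** *There are $s_0,C>0$ such that, if $k_0$ is large and $\tau_k\ge\tau_{k_0}+s_0$:*

(a) *$\iota_k$ is a complete immersion, whose second fundamental form is bounded by $C$;*

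(b) *the slopes of its tangent planes tend uniformly to $0$ as $k\to\infty$ and $\alpha\to0$;*

(c) *a measure which is $\Lambda$-regular at time $k_0$ is $\max(\Lambda,C)$-regular at time $k$;*

(d) *if $\alpha=0$ and $k'\ge k$, then $d_k\le C\,2^{-(\tau_{k'}-\tau_k)/3s_0}\,d_{k'}$.*

**Proof.** The differential $D\Gamma_s$ preserves the splitting. It expands $E^u$ exponentially in $s$, because $u\ge u_-$, and its norm on $E^c$ is at most $C(1+s)$.

Let $V$ be a plane of slope at most $1$. It is uniformly transverse to $E^c$. Hence $D\Gamma_s$ expands $V$ exponentially, while the component of $D\Gamma_s$ orthogonal to $D\Gamma_sV$ has norm at most $C(1+s)$.

Call $G=G_{k,k'}$ a *block* if $k\ge k_0$ and $s_0\le\tau_{k'}-\tau_k\le3s_0$. Let $\pi$ be the projection orthogonal to $DG\,V$, and $\chi$ the least expansion of $DG$ on $V$. Choose first $s_0$ and then $k_0$ large. By Lemma 3.1, every block satisfies

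$$\chi\ge2,\qquad \|\pi\,DG\|\le\tfrac12\chi^2,\qquad \mathrm{slope}(DG\,V)\le\tfrac12\,\mathrm{slope}(V)+o(1).\tag{9}$$

The term $o(1)$ is at most $\frac12$, and tends to $0$ as $k\to\infty$ and $\alpha\to0$.

Any time interval over which $\tau$ increases by at least $s_0$ can be cut into blocks, and $\iota_{k_0}$ has slope $0$. So (9) proves (b), and shows that $\iota_k$ is a complete immersion.

If $\mathrm{II}$ and $\mathrm{II}'$ are the second fundamental forms before and after a block, then

$$\mathrm{II}'(DG\,a,DG\,a)=\pi\big(DG\,\mathrm{II}(a,a)+\nabla DG(a,a)\big).$$

Thus $\|\mathrm{II}'\|\le\frac12\|\mathrm{II}\|+C$, which completes (a).

It follows that the logarithm of the Jacobian of a block along the leaf is $C$-Lipschitz. Since a block at least doubles the distances, it changes a regularity constant $\Lambda$ into at most $(\Lambda+C)/2$. This proves (c).

When $\tau_{k'}-\tau_k\ge s_0$, (d) follows from $\chi\ge2$. Otherwise take a block $G_{k,k''}$, so that $k''\ge k'$. The derivative bounds in the proof of Lemma 3.1 give $d_k\le d_{k''}\le Cd_{k'}$. $\triangle$

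**Lemma 3.3** *Let $f$ be continuous on $SM$ with $\int f\,d\mathfrak m=0$, and let $\Lambda,\eta>0$. There is an integer $s_1\ge1$ such that, for $k$ large enough and $\alpha$ small enough,*

$$\Big|\int_Wf(z_{k'})\,d\mu\Big|\le\eta$$

*whenever $s_1\le\tau_{k'}-\tau_k\le5s_1$ and $\mu$ is a probability which is $\Lambda$-regular at time $k$.*

**Proof.** By (a), there is a small $\delta>0$ such that $\iota_k$ embeds every ball of radius $4\delta$ as a graph over its tangent plane, with a uniform $C^2$ bound. Take a maximal $\delta$-separated set $(o_i)$ in $(W,d_k)$, and put $\psi_i=(2\delta-d_k(\cdot,o_i))_+$. The sum of the $\psi_i$ is uniformly Lipschitz and lies between $\delta$ and $C\delta$.

Multiplying $\mu$ by $\psi_i/\sum_j\psi_j$ and normalizing, we write $\mu$ as a convex combination of probabilities, which we call *pieces*. Each piece is supported in a ball of radius $2\delta$ and has a uniformly Lipschitz density. It is enough to prove the estimate for the pieces.

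Take a sequence of pieces with $k\to\infty$ and $\alpha\to0$. By Ascoli's theorem, along a subsequence the graphs converge in $C^1$ and the densities converge uniformly. By (b), the limit disc is tangent to $E^u$. It therefore lies in an unstable leaf, with $u$ and $\xi$ constant on it. The limit measure belongs to the set $\mathcal K$ of probabilities on unstable leaves which have a $\Lambda'$-Lipschitz density supported in a ball of radius $3\delta$, where $\Lambda'$ is determined by $\Lambda$.

We claim that

$$\lim_{s\to\infty}\ \sup_{\omega\in\mathcal K}\Big|\int f\circ g^s\,d\omega\Big|=0.\tag{10}$$

Two points which are close on a weak stable leaf remain close for all $s\ge0$. So moving a measure a short way along these leaves changes $\int f\circ g^s$ little, uniformly in $s\geq 0$.

Fix first $\omega\in\mathcal K$. In a chart, foliate a thin neighbourhood of its disc by translates of that disc. Carry $\omega$ to each translate by holonomy, and average. The resulting measure is absolutely continuous, so by mixing its integral of $f\circ g^s$ tends to $0$. As the neighbourhood is arbitrarily thin, $\int f\circ g^s\,d\omega\to0$.

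Now let $\omega_i\in\mathcal K$. After extraction, the discs and densities converge to those of some $\omega\in\mathcal K$. Holonomy then carries $\omega_i$, by displacements tending to $0$, to measures converging to $\omega$ in total variation. Hence $\sup_{s\ge0}|\int f\circ g^s\,d(\omega_i-\omega)|\to0$. This proves (10).

Choose $s_1$ so that the supremum in (10) is at most $\eta/2$ for $s\ge u_-s_1$. If the lemma failed along a sequence of pieces, we could extract a limit as above, with $\tau_{k'}-\tau_k\to s\ge s_1$. Lemma 3.1 would then give $|\int f\circ g^{us}\,d\omega|\ge\eta$ for some $\omega\in\mathcal K$ and $u\ge u_-$, a contradiction. $\triangle$

### 3.3 Proof of Theorem 3.1

We begin with a reduction to leaves. By Section 2, for $\alpha=0$ each trajectory issued from $\mathcal B\setminus\mathcal Z$ lies in $\Theta(\Omega_{k_0})$ at time $k_0$, for all large $k_0$. The map $T_0^{k_0}$ is a local diffeomorphism on $\mathcal B$. The map $\Theta$ only forgets the component of $\xi$ in $\ker\Pi_q$. By Fubini's theorem, a subset of $\Theta(\Omega_{k_0})$ is thus negligible if its preimage in $\Omega_{k_0}$ is, and absolutely continuous measures lift to absolutely continuous measures. Finally, such a measure on $\Omega_{k_0}$ is a mixture of absolutely continuous measures on the sets $W\times\{r\}\times\{\xi\}$.

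Fix one of these sets. Call a probability on $W$ *regular* if it is $\Lambda$-regular at time $k_0$ for some $\Lambda$. Since $W$ has bounded curvature, $\exp(-A\,d_{k_0}(\cdot,o))$ is integrable for $A$ large, $o$ being any point of $W$. Adding small multiples of it to compactly supported Lipschitz densities, we see that regular probabilities are dense, in total variation, among the absolutely continuous ones.

i) Let $\alpha=0$, so that $\tau_{k'}-\tau_k=2\sqrt{k'}-2\sqrt k+o(1)$. Let $\mu$ be regular, and let $f$ be Lipschitz with $|f|\le1$ and $\int f\,d\mathfrak m=0$. Fix $0<\eta<1$. For an integer $s_1\ge1$, put $n_j=(js_1)^2$, and let $a_j$ be the average of $f(z_k)$ over $n_j\le k<n_{j+1}$. Starting from a large index $j_1$, set

$$\Sigma_J=\sum_{j_1\le j\le J,\ J-j\text{ even}}a_j .$$

By (d) and the summation of a geometric series, $\Sigma_{J-2}$ is Lipschitz for $d_{n_{J-1}}$, with a constant independent of $J$ and $s_1$. By (c), the measure $e^{\eta\Sigma_{J-2}}\mu$ is then $\Lambda$-regular at time $n_{J-1}$, with $\Lambda$ independent of $J$, $s_1$ and $\eta$. We take $s_1$ from Lemma 3.3 for this $\Lambda$.

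For $n_J\le k<n_{J+1}$ we have $s_1\le\tau_k-\tau_{n_{J-1}}\le5s_1$. So the mean of $a_J$ under the normalized measure $e^{\eta\Sigma_{J-2}}\mu$ is at most $\eta$. Since $e^{\eta a_J}\le1+\eta a_J+\eta^2$,

$$\int e^{\eta\Sigma_J}d\mu\le(1+2\eta^2)\int e^{\eta\Sigma_{J-2}}d\mu .$$

Hence $\int e^{\eta\Sigma_J}d\mu\le Ce^{\eta^2J}$, and $\mu(\Sigma_J\ge2\eta J)\le Ce^{-\eta^2J}$. Apply the Borel-Cantelli lemma to $f$ and to $-f$. Almost surely, for large $J$,

$$\Big|\sum_{j_1\le j\le J}a_j\Big|=|\Sigma_J+\Sigma_{J-1}|\le4\eta J .$$

The lengths $n_{j+1}-n_j$ are proportional to $2j+1$, so a summation by parts gives

$$\limsup_{N\to\infty}\Big|\frac1N\sum_{k_0\le k\le N}f(z_k)\Big|\le12\eta .$$

Let $\eta$ tend to $0$ along a sequence, and let $f$ run through a countable family whose span is dense among continuous functions of mean zero. Since $\mu$ has a positive density, $(z_k)$ is equidistributed for almost every point of $W$. By the reduction above and (8), almost every trajectory issued from $\mathcal B$ is equidistributed.

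Along such a trajectory, (6) gives $r_{k+1}^{-2}-r_k^{-2}=2\kappa(z_k)+o(1)$. Therefore $r_k^{-2}/k\to2\int\kappa\,d\mathfrak m$. The fourth moments of the uniform measure on the sphere show that this integral equals $\bar\kappa$.

ii) and iii) Let $\mu$ be regular and $f$ continuous with mean zero. For $k'$ large and $\alpha$ small, choose $k$ with $s_1\le\tau_{k'}-\tau_k\le2s_1$; then $k$ is large too. By (c) and Lemma 3.3,

$$\int f(z_{k'})\,d\mu\to0\qquad\text{as }k'\to\infty\text{ and }\alpha\to0\text{ jointly}.\tag{11}$$

By density and dominated convergence, (11) extends to every absolutely continuous probability on $\Omega_{k_0}$.

Let $\mu_0$ be the law of the initial state, and let $\eta>0$. Choose $k_0$ so that the image of $\mu_0$ under $T_0^{k_0}$ gives mass at least $1-\eta$ to $\Theta(\Omega_{k_0})$. This image is absolutely continuous. As $\eta$ is arbitrary, (11) with $\alpha=0$ and (8) give (ii).

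As $\alpha\to0$, $T_\alpha^{k_0}$ converges in $C^1$ to the local diffeomorphism $T_0^{k_0}$ on compact subsets of $\mathcal B$. By the change of variables formula, the corresponding images of $\mu_0$ converge in total variation. Up to an error $2\eta$, we may thus start at time $k_0$ from an absolutely continuous law on $\Omega_{k_0}$ which does not depend on $\alpha$.

For $\alpha>0$, Lemma 2.2 shows that $r_k$ decreases geometrically on these orbits. So $z_k$ converges, and $x(t)$ converges to a point of $M$. The limit in (11) being joint, we may let $k'\to\infty$ first and $\alpha\to0$ afterwards. This gives (iii). $\triangle$

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, assume that $\Phi$ is coercive, and that its critical points outside $M$ are nondegenerate and are not local minima. Then the solution of (1) is equidistributed for almost all Cauchy data in $\mathbb R^d\times\mathbb R^d$.*

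**Proof.** By [5, Theorem 2.1 and Corollary 2.1], each solution is global, $x$ and $p$ are bounded, and $\dot p=-\nabla\Phi(x)\to0$. The function $x-p$ is bounded and has derivative $p$. So, for every $\ell>0$,

$$|p(t)|\le C/\ell+\ell\sup_{s\ge t}|\dot p(s)|,$$

and $p\to0$. The limit set of $x$ is a connected set of critical points. Hence the state tends either to $M\times\{0\}$, or to $(\bar x,0)$ for one of the countably many other critical points $\bar x$.

At such a point, the eigenvalues of the linearized system are the roots of $s^2+\theta s+\theta$, where $\theta\ne0$ runs over the eigenvalues of $\nabla^2\Phi(\bar x)$. No root is purely imaginary, and a negative $\theta$ gives a positive root. The stable manifold is thus negligible, and $\mathcal B$ has full measure. $\triangle$

**Corollary 3.2** *There are a polynomial $\Phi\ge0$ on $\mathbb R^3$ and a nonempty open set of Cauchy data, for almost all of which the solution of (1) is equidistributed on a compact surface of zeros of $\Phi$.*

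**Proof.** Donnay and Pugh [9] constructed a compact connected surface in $\mathbb R^3$ with an Anosov geodesic flow. Near this surface, approximate its signed distance in $C^4$ by a polynomial $\psi$. A component $M$ of $\{\psi=0\}$ is $C^4$-close to the surface, so its geodesic flow is Anosov. The function $\Phi=\psi^2$ satisfies $(\mathcal H)$. $\triangle$

## 4 Other Manifolds of Minima

In this section $\alpha=0$, and the statements again cover both systems.

### 4.1 Necessity of the Anosov property

**Proposition 4.1** *Assume $(\mathcal H)$. If the geodesic flow has a nonconstant Lipschitz first integral on $SM$, then no trajectory issued from $\mathcal B$ is equidistributed.*

**Proof.** Convergent trajectories are not equidistributed. For the others, (6) gives $z_{k+1}=g^{r_k}z_k+O(r_k^2)$, with $r_k^2=O(1/k)$. The first integral therefore varies by at most $C\eta$ on the window $N\le k\le(1+\eta)N$, for large $N$.

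An equidistributed sequence is also equidistributed on these windows as $N\to\infty$, for each fixed $\eta$. The first integral would then come close to both its maximum and its minimum on one window. This is impossible for small $\eta$. $\triangle$

**Theorem 4.1** *Let $\mathfrak g$ be a smooth metric on a closed connected orientable surface. The following are equivalent.*

(i) *The geodesic flow of $\mathfrak g$ is Anosov.*

(ii) *For every smooth metric $C^2$-close enough to $\mathfrak g$, and every pair $(\Phi,M)$ satisfying $(\mathcal H)$ with $M$ isometric to it, almost every trajectory issued from $\mathcal B$ is equidistributed.*

(iii) *For every smooth metric $C^2$-close enough to $\mathfrak g$, some such pair has at least one equidistributed trajectory issued from $\mathcal B$.*

**Proof.** Theorem 3.1 and the openness of the Anosov property show that (i) implies (ii). To pass from (ii) to (iii), embed the surface isometrically by Nash's theorem, and take $\Phi=\frac12\mathrm{dist}^2(\cdot,M)$ near $M$.

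Assume that (iii) holds on an open neighbourhood $\mathcal U$ of $\mathfrak g$. We first show that no metric of $\mathcal U$ has an elliptic closed geodesic. By Klingenberg-Takens [14], an arbitrarily small smooth perturbation would make such a geodesic of twist type, that is, without resonance up to order four and with a nonzero first Birkhoff invariant.

The KAM theorem, in its Whitney-smooth form [16, 20], then applies to the return map. It gives an annulus around the fixed point, with $C^1$ coordinates $(\vartheta,J)$, and a compact set $\mathcal C$ of positive measure such that the circles $\{J=c\}$, $c\in\mathcal C$, are invariant. The discs bounded by these circles are invariant too. So the Lebesgue measure of $\{c\in\mathcal C:c\le J\}$ is an invariant Lipschitz function. It is constant inside the smallest circle, and takes another constant value outside the largest. Extending it along the flow, and by the latter constant elsewhere, gives a nonconstant Lipschitz first integral on $SM$. By Proposition 4.1 this contradicts (iii).

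Contreras and Mazzucchelli [7] proved that, on a closed surface, the metrics having an elliptic closed geodesic or an Anosov geodesic flow are $C^2$-dense. So the Anosov metrics are dense in $\mathcal U$. They have no conjugate points (Klingenberg [13]), and this condition is $C^2$-closed. Hence no metric of $\mathcal U$ has conjugate points. By Ruggiero's theorem [23], the $C^2$-interior of the set of metrics without conjugate points consists of Anosov metrics. This gives (i). $\triangle$

### 4.2 Renewing the velocity

A first integral is no longer an obstacle if the velocity is drawn afresh from time to time. Let $\zeta_j$ be independent and uniform in the unit ball of $\mathbb R^d$.

**Theorem 4.2** *Assume only $(\mathcal H)$, and let $j_0$ be large enough. Start at time $j_0^2$ from a point within distance $1/j_0$ of $M$. At each time $j^2$, $j\ge j_0$, replace $p$ by $\zeta_j/j$. Then $x(t)$ converges in law to $\mathrm{vol}$.*

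**Proof.** Suppose $\mathrm{dist}(x,M)\le1/j$ at time $j^2$, so that $\rho=O(1/j)$ after the renewal. An induction using (5) shows that, for the next $2j+1$ steps, numbered by $i$,

$$\rho_i=O(1/j),\qquad |\nu_i|\le C(\lambda^i/j+1/j^2).$$

In particular the distance hypothesis holds again at time $(j+1)^2$.

Since $P_{q'}v=v+B_q(v,v)+O(\rho^3)$, the pair $(q,jv)$ follows an Euler scheme of step $1/j$ for the geodesic flow on $TM$. Its local errors have a sum $O(1/j)$. Writing $\bar q_j$ for the value of $q$ at time $j^2$, we obtain

$$x(t)=\exp_{\bar q_j}\big(sP_{\bar q_j}\zeta_j\big)+O(1/j),\qquad s=\frac{t-j^2}{j},\quad j^2\le t\le(j+1)^2.\tag{12}$$

Let $K_sf(q)=\mathbb E\,f(\exp_q(sP_q\zeta_1))$ be the kernel of the corresponding geodesic random walk (see [12]). The vector $P_q\zeta_1$ has a radial density on $T_qM$, the same for all $q$, which is positive near $0$. By Liouville's theorem each $K_s$ preserves $\mathrm{vol}$. Moreover $K_2(q,\cdot)$ dominates a fixed multiple of $\mathrm{vol}$ on a ball of fixed radius around $q$. As $M$ is compact and connected, Doeblin's theorem shows that $K_2^N(q,\cdot)\to\mathrm{vol}$ in total variation, uniformly in $q$.

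Let $f$ be bounded and continuous, and fix $N$. Using (12) on $N+1$ consecutive intervals gives

$$\mathbb E f(x(t))=\mathbb E\,K_2^NK_sf(\bar q_{j-N})+o(1).$$

Let $t\to\infty$, and then $N\to\infty$. $\triangle$

## 5 Some Remarks

**Flat and sharp minima.** Suppose that $M$ is the set of global minima. Under suitable growth conditions, Hwang [10] showed that the Gibbs measures proportional to $e^{-\Phi/\theta}$ converge, as $\theta\to0$, to the measure on $M$ with density proportional to $\det(H_q|_{N_q})^{-1/2}$. Low temperature sampling thus favours flat minima. In Theorems 3.1 and 4.2 the normal Hessian disappears from the limit law, and in Theorem 3.1 from the asymptotic speed as well. Jacobsen, Jakobsen, Gegenfurtner and Arvanitidis [11] have recently proposed another dissipative mechanical system for sampling minima, in which friction brings each trajectory to rest.

**Constrained motion.** The approximation of motion on a manifold by means of a stiff potential is classical: see Rubin-Ungar [22], Bornemann [6] and, with friction, Kozlov-Neishtadt [15]. In those works a stiffness parameter tends to infinity. Here $\Phi$ is fixed. The small parameter is the speed, which the system lowers by itself, and the conclusions concern infinite time.

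**Convergence.** Corollary 3.2 shows how far the convergence theorem of [1] is from holding at $\alpha=0$, even for polynomials. Part (iii) of Theorem 3.1 describes the transition. For small $\alpha>0$ the limit still exists, but its law retains almost no information on the initial density.

**What is left open.** We have no rate of convergence in Theorem 3.1. The initial velocity must in general be random too: if $\Phi=\frac12\mathrm{dist}^2(\cdot,M)$ near $M$, a trajectory starting at rest close to $M$ stays on a normal line and converges. A manifold with a nonzero Killing field, such as the orbit of a compact group of isometries, falls under Proposition 4.1. There, uniform sampling is obtained only through the renewals of Theorem 4.2, and we do not know in general which geodesics the deterministic system selects. Finally, we do not know whether Theorem 4.1 extends to $m\ge3$.
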